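\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand*{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\expect}[1]{{\mathsf E}\left[#1\right]}
\newcommand{\variance}[1]{\mathsf{Var}\left[#1\right]}
\newcommand{\ent}[1]{{\mathsf h}(#1)}
\newcommand{\C}{\mathsf C}

\title{A Short Proof of the Pre-Log Lower Bound for Continuous-Time Wiener Phase Noise Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Barletta--Kramer lower bound on the capacity pre-log of the Wiener phase noise channel, with rectangular pulses, an average power constraint, and an integrate-and-dump multi-sample receiver, is given a short proof. The amplitude and phase rates are each bounded by the mean-square error of an explicit estimate. The fading caused by filtering is retained, and the resulting closed-form bounds hold at every signal-to-noise ratio (SNR) and oversampling factor.
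\end{abstract}

\section{Introduction}

A receive filter turns the phase fluctuations of an oscillator into amplitude fading~\cite{Foschini}. Short filters reduce this fading, so the rates achievable under Wiener phase noise depend on the number $L$ of samples taken per symbol.

Ghozlan and Kramer showed that amplitude modulation achieves pre-log $1/2$ if $L$ grows as the square root~\cite{GK13}, or only the cube root~\cite{GK17}, of the SNR. For a model that omits the fading, they obtained a further $1/4$ from phase modulation~\cite{GK14}, and Barletta and Rini determined the pre-log of that model~\cite{BR17,BR20}. For the model with fading and $L=\lceil\SNR^\alpha\rceil$, $0<\alpha<1$, Barletta and Kramer~\cite{BK} gave the pre-log lower bound $\min\{2\alpha,(1+\alpha)/2,3/4\}$.

The proofs in~\cite{GK13,GK14,GK17,BK} use auxiliary channels. In~\cite{BK}, the amplitude bound requires the output density of a Gaussian channel with input-dependent variance, and the exact asymptotics of the fading variance. The phase bound requires estimates for a Bessel function, for the Rician phase density, and for a negative moment of the fading.

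This paper proves the bound of~\cite{BK}, for $0<\alpha\le1$, without any of these ingredients. We keep the polar decomposition~\cite{Goebel}, the shifted exponential inputs, and, up to averaging adjacent samples, the receiver statistics of~\cite{GK13,GK14,BK}. We analyze them with the classical bound on entropy by estimation error~\cite[Sec.~8.6]{CT}, which M\'edard applied to fading channels~\cite{Medard}. A linear estimate then suffices for the symbol energy, and the inequality $|\angle z|\le\pi|z-1|$ handles fading and additive noise together for the phase. The constant terms of the capacity bound in~\cite{BK} are also recovered, with a correction at the single point $\alpha=1/3$; see Section~\ref{sec:discussion}.

\emph{Notation:} We write $X_m^n=(X_m,\ldots,X_n)$, $\ent{\cdot}$ for differential entropy in nats, and $z^\star$ for the conjugate of $z$. The phase $\angle z$ lies in $[-\pi,\pi)$, and $\ominus$ is subtraction reduced modulo $2\pi$ to this interval. The circularly symmetric complex Gaussian law with unit variance is ${\cal CN}(0,1)$.

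\section{System model}

The model is that of~\cite{BK}. The received waveform is
\begin{equation}
Y(t)=X(t)e^{j\Theta(t)}+W(t),\quad \Theta(t)=\Theta(0)+\gamma B(t),
\end{equation}
where $\gamma>0$ is fixed, $B$ is a standard Wiener process, $\Theta(0)$ is uniform on $[-\pi,\pi)$, and $W$ is circularly symmetric white Gaussian noise of unit spectral density. The input, $\Theta(0)$, $B$, and $W$ are independent.

\subsection{Signals and Receiver}

The symbol time is one and the time resolution is $\Delta=1/L$. The $k$-th of $M$ symbols is sent as $X(t)=X_k/\sqrt\Delta$ for $k-1\le t<k$. Its energy is $S_k=L|X_k|^2$, and the power constraint is
\begin{equation}\label{eq:power}
\frac1M\sum_{k=1}^M\expect{S_k}\le\SNR .
\end{equation}
Integrating $Y(t)/\sqrt\Delta$ over consecutive intervals gives
\begin{align}
Y_n&=X_{\lceil n/L\rceil}\,\frac1\Delta\int_{(n-1)\Delta}^{n\Delta}e^{j\Theta(t)}\diff t+W_n\label{eq:samples}\\
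&=X_{\lceil n/L\rceil}\,e^{j\Theta((n-1)\Delta)}F_n+W_n,\nonumber
\end{align}
where the $W_n$ are independent and identically distributed (iid) ${\cal CN}(0,1)$. The vector ${\bf Y}_k$ collects the $L$ samples of symbol $k$.

\subsection{Filtered Phase Noise}

By independence of increments and Brownian scaling, the $F_n$ are iid copies of $F(\gamma\sqrt\Delta)$, where
\begin{equation}
F(\sigma)=\int_0^1e^{j\sigma B(t)}\diff t .
\end{equation}
Clearly $|F(\sigma)|\le1$. We also use three moment bounds, each proved in a few lines in Appendix~\ref{app:moments}:
\begin{align}
\expect{|F(\sigma)|^2}&\ge e^{-\sigma^2/6},\label{eq:mean}\\
\variance{|F(\sigma)|^2}&\le\sigma^4/18,\label{eq:var}\\
\expect{|F(\sigma)-1|^2}&\le\sigma^2/3.\label{eq:dist}
\end{align}

\section{Lower bound on capacity}\label{sec:bound}

The capacity $\C(\SNR)$ is the limit (inferior) as $M\to\infty$ of $M^{-1}\sup I(X_1^M;{\bf Y}_1^M)$, with the supremum over inputs satisfying~\eqref{eq:power}. Take iid symbols with uniform phase independent of the energy. Let the energy $S$ have mean at most $\SNR$, with $\ent{S}$, $\expect{S^2}$, and $\expect{1/S}$ finite. For $k\ge2$,
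\begin{align}
&I(X_k;{\bf Y}_1^M\,|\,X_1^{k-1})\stackrel{(a)}{\ge}I(X_k;{\bf Y}_{k-1}^k,X_{k-1})\nonumber\\
&\quad\stackrel{(b)}{\ge}\underbrace{I(S_2;\|{\bf Y}_2\|^2)}_{I_{||}}+\underbrace{I(\angle X_2;{\bf Y}_1^2\,|\,X_1,|X_2|)}_{I_\angle},
\end{align}
where $(a)$ uses independence of the symbols, and $(b)$ uses the chain rule, data processing, and stationarity. Summing over $k$ gives
\begin{equation}\label{eq:split}
\C(\SNR)\ge I_{||}+I_\angle .
\end{equation}

Both terms are bounded in the same way. Let $U$ be real with finite differential entropy, and let $\hat U$ be a function of an observation $O$. Then $\ent{U|O}=\ent{U-\hat U|O}\le\ent{U-\hat U}$. The Gaussian law maximizes entropy for a given second moment, so
\begin{equation}\label{eq:tool}
I(U;O)\ge\ent{U}-\frac12\ln\left(2\pi e\,\expect{(U-\hat U)^2}\right).
\end{equation}
If $U$ is an angle, the same argument applies with $U\ominus\hat U$, because a rotation of the circle preserves entropy.

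\subsection{Amplitude Modulation}

Write $S=S_2$ and $V=\|{\bf Y}_2\|^2$. Let $G$ be the average of the $L$ values $|F_n|^2$ in this symbol, and let $\mu=\expect{G}\le1$. For a constant $c$, the variable $|c+W_n|^2$ has mean $1+|c|^2$ and variance $1+2|c|^2$. Given the input and the phase path, $V$ therefore has mean $L+SG$ and variance $L+2SG$. Hence the estimate $\hat S=(V-L)/\mu$ satisfies
\begin{align}
\mu^2\,\expect{(\hat S-S)^2\,\big|\,S}&=L+2\mu S+S^2\,\variance{G}\nonumber\\
&\le L+2S+\frac{\gamma^4S^2}{18L^3},\label{eq:mse}
\end{align}
where we used $\variance{G}=\variance{|F_1|^2}/L$ and~\eqref{eq:var}. Now~\eqref{eq:tool} and~\eqref{eq:mean} give
\begin{align}
I_{||}&\ge\ent{S}-\frac{\gamma^2}{6L}\nonumber\\
&\quad-\frac12\ln\left(2\pi e\left(L+2\expect{S}+\frac{\gamma^4\expect{S^2}}{18L^3}\right)\right).\label{eq:amp}
\end{align}

\subsection{Phase Modulation}

Choose $m\in\{1,\ldots,L\}$ and put $\tau=m\Delta$. Let $\bar Y_1$ be the average of the last $m$ samples of symbol 1, and $\bar Y_2$ the average of the first $m$ samples of symbol 2. (That samples can be merged in this model is noted in~\cite[Remark~1]{BR20}.) By~\eqref{eq:samples}, we have $\bar Y_k=X_ke^{j\Theta(1)}Z_k$ for $k=1,2$, where
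\begin{equation}\label{eq:Z}
Z_k=\frac1\tau\int_0^\tau e^{j(\Theta(1+(-1)^ku)-\Theta(1))}\diff u+\frac{\tilde W_k}{\sqrt{\tau S_k}} .
\end{equation}
By circular symmetry, the rotated noise terms $\tilde W_1,\tilde W_2$ are iid ${\cal CN}(0,1)$ and independent of the input and the phase path. The two integrals use Wiener increments on opposite sides of time 1, so they are independent copies of $F(\gamma\sqrt\tau)$. Thus $Z_1$ and $Z_2$ are iid. Their law has a density and is invariant under conjugation, so $\expect{\angle Z_k}=0$.

Every complex $z\neq0$ satisfies
\begin{equation}\label{eq:angle}
|\angle z|\le\pi|z-1| .
\end{equation}
Indeed, if $|\angle z|\le\pi/2$ then $|z-1|\ge|\sin\angle z|\ge2|\angle z|/\pi$, and otherwise $|z-1|\ge1$.

Estimate $\angle X_2$ by $\Phi=\angle(\bar Y_2\bar Y_1^\star X_1)=\angle(X_2Z_2Z_1^\star)$. Then
\begin{align}
\expect{(\angle X_2\ominus\Phi)^2}&\stackrel{(a)}{\le}\expect{(\angle Z_1-\angle Z_2)^2}\nonumber\\
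&\stackrel{(b)}{=}2\,\expect{(\angle Z_1)^2}\nonumber\\
&\stackrel{(c)}{\le}2\pi^2\left(\frac{\gamma^2\tau}{3}+\frac{\expect{1/S}}{\tau}\right),
\end{align}
where $(a)$ holds because $|x\ominus y|\le|x-y|$, $(b)$ because the two angles are iid with zero mean, and $(c)$ by~\eqref{eq:angle}, \eqref{eq:Z}, and~\eqref{eq:dist}. The phase $\angle X_2$ has entropy $\ln(2\pi)$ and is independent of $(X_1,|X_2|)$. So~\eqref{eq:tool} with $O=({\bf Y}_1^2,X_1,|X_2|)$ gives
\begin{equation}\label{eq:phase}
I_\angle\ge-\frac12\ln\left(\pi e\left(\frac{\gamma^2\tau}{3}+\frac{\expect{1/S}}{\tau}\right)\right).
\end{equation}

\subsection{Input Distribution}

Let $S-\SNR/4$ be exponential with mean $3\,\SNR/4$. Then
\begin{gather*}
\expect{S}=\SNR,\quad \expect{S^2}=\tfrac{25}{16}\SNR^2,\quad \expect{1/S}\le4/\SNR,\\
\ent{S}=\ln(3e\,\SNR/4)\ge\ln(2\,\SNR).
\end{gather*}
Substitute these into~\eqref{eq:amp} and~\eqref{eq:phase}, and use $25/1152<1/45$. For every $\SNR>0$, $L\ge1$, and $\tau\in\{\Delta,2\Delta,\ldots,1\}$ we obtain
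\begin{align}
I_{||}&\ge-\frac12\ln\left(2\pi e\left(\frac{L}{4\,\SNR^2}+\frac1{2\,\SNR}+\frac{\gamma^4}{45L^3}\right)\right)\nonumber\\
&\quad-\frac{\gamma^2}{6L},\label{eq:ampfinite}\\
I_\angle&\ge-\frac12\ln\left(\pi e\left(\frac{\gamma^2\tau}{3}+\frac{4}{\tau\,\SNR}\right)\right).\label{eq:phasefinite}
\end{align}

\section{Discussion}\label{sec:discussion}

Fix $0<\alpha\le1$, and let $L=\lceil\SNR^\alpha\rceil$ and $m=\lceil\SNR^{\alpha-1/2}\rceil$. As $\SNR\to\infty$ we have $\tau\sim\SNR^{-\min\{\alpha,1/2\}}$, so~\eqref{eq:ampfinite} and~\eqref{eq:phasefinite} become
\begin{align}
I_{||}&\ge\frac{\min\{3\alpha,1\}}2\ln\SNR-\frac12\ln(2\pi e\,a)-o(1),\label{eq:amplimit}\\
I_\angle&\ge\frac{\min\{\alpha,1/2\}}2\ln\SNR-\frac12\ln(\pi e\,b)-o(1),\label{eq:phaselimit}
\end{align}
where
\begin{align*}
a&=\begin{cases}
\gamma^4/45&0<\alpha<1/3\\
\gamma^4/45+1/2&\alpha=1/3\\
1/2&1/3<\alpha<1\\
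3/4&\alpha=1,
\end{cases}\\
b&=\begin{cases}
\gamma^2/3&0<\alpha<1/2\\
\gamma^2/3+4&1/2\le\alpha\le1.
\end{cases}
\end{align*}
Adding the two bounds in~\eqref{eq:split} proves the main result of~\cite{BK}, together with the endpoint $\alpha=1$:
\begin{equation}\label{eq:prelog}
\liminf_{\SNR\to\infty}\frac{\C(\SNR)}{\ln\SNR}\ge
\begin{cases}
2\alpha&0<\alpha\le1/3\\
(1+\alpha)/2&1/3\le\alpha\le1/2\\
3/4&1/2\le\alpha\le1.
\end{cases}
\end{equation}

The rest of this section compares the constant terms with those of~\cite{BK} and is not needed for~\eqref{eq:prelog}. Smaller values of $a$ and $b$ are better.

\emph{Amplitude, $\alpha>1/3$.} The value in~\cite{BK} is $a=2$, which~\eqref{eq:amplimit} improves.

\emph{Amplitude, $\alpha<1/3$.} The value printed in~\cite{BK} is $a=\gamma^2/45$, given there as the limit of $\variance{G}/\Delta^3$. The law of $F_n$ depends only on $\gamma^2\Delta$, so this limit scales as $\gamma^4$ and should read $\gamma^4/45$, which is our value. Even the printed constant is achievable, for every $\gamma$: with another input, Appendix~\ref{app:loglog} adds $\ln\ln\SNR-O(1)$ to~\eqref{eq:amplimit} and preserves~\eqref{eq:phaselimit}.

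\emph{Amplitude, $\alpha=1/3$.} The main text of~\cite{BK} includes this point in the range for $a=2$, but its detailed derivation assumes $\alpha>1/3$. At $\alpha=1/3$ the term $\SNR\cdot\variance{G}$ in its bound does not vanish, and keeping it gives $a=2e^{\gamma^4/90}$. We improve on this value, and do not claim $a=2$ for all $\gamma$ at this point.

\emph{Phase, $\alpha\le1/2$.} The value in~\cite{BK} is $b=\gamma^2/3+K$ with a constant $K>1$, for example $K=8.1353$. Our $b$ is smaller for $\alpha<1/2$. At $\alpha=1/2$, the product $ab$, which determines the capacity bound, is smaller for every $K\ge1$. In~\cite{BK}, $K$ is an upper bound on $\expect{|F_1|^{-2}}$. Its derivation asks for a polynomial $g$ that is positive on $[0,1)$ and has $\expect{g(|F_1|)}=0$, which is impossible since $|F_1|<1$ almost surely. Inequality~\eqref{eq:angle} holds even in a deep fade, so no such moment is needed here.

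\emph{The input of~\cite{BK}.} The bounds~\eqref{eq:amp} and~\eqref{eq:phase} also cover that input, whose shift is $L^{1+t}$ instead of $\SNR/4$, with $t>0$ and $\alpha(1+t)<1$. It has $\ent{S}=\ln(e\,\SNR)+o(1)$, $\expect{S^2}\le2\,\SNR^2$, and $\expect{1/S}\le L^{-1-t}$. This gives $a=2/e^2$ for $\alpha>1/3$, $a=\gamma^4/(9e^2)<\gamma^4/45$ for $\alpha<1/3$, and $b=\gamma^2/3+1$ for $t=1$.

\section{Conclusions}

The pre-log bound~\eqref{eq:prelog} follows from two mean-square errors. For $L\le\SNR$, the relative mean-square error of the energy estimate is $O(\SNR^{-1}+L^{-3})$, which explains the breakpoint at $\alpha=1/3$. The mean-square error of the phase estimate is $O(\tau+(\tau\,\SNR)^{-1})$ with $\tau\ge1/L$, which explains the breakpoint at $\alpha=1/2$.

\appendices

\section{Bounds on the moments of $F(\sigma)$}\label{app:moments}

Write $F=F(\sigma)$, and take all double integrals over $[0,1]^2$. The increment $D=\sigma(B(t)-B(s))$ is Gaussian with zero mean and variance $v=\sigma^2|t-s|$. We have
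\[
|F|^2=\iint\cos D\diff s\diff t,\qquad \iint v\diff s\diff t=\frac{\sigma^2}3 .
\]
Since $\expect{\cos D}=e^{-v/2}$, Jensen's inequality gives~\eqref{eq:mean}.

Next, $\variance{\cos D}=\frac12(1+e^{-2v})-e^{-v}=\frac12(1-e^{-v})^2\le v^2/2$. By Minkowski's inequality, the standard deviation of an integral is at most the integral of the standard deviations. That of $|F|^2$ is therefore at most $\sigma^2/(3\sqrt2)$, which is~\eqref{eq:var}.

Finally, for $s\le t$,
\begin{align*}
&\expect{(e^{j\sigma B(s)}-1)(e^{-j\sigma B(t)}-1)}\\
&\qquad=(1-e^{-\sigma^2s/2})(1+e^{-\sigma^2(t-s)/2})\le\sigma^2s .
\end{align*}
Hence $\expect{|F-1|^2}\le\sigma^2\iint\min\{s,t\}\diff s\diff t=\sigma^2/3$, which is~\eqref{eq:dist}.

\section{A double-logarithmic gain for $\alpha<1/3$}\label{app:loglog}

This appendix is used only in the comparison of constants. Let $0<\alpha<1/3$ and $L=\lceil\SNR^\alpha\rceil$, with $\SNR$ large. As for noncoherent fading channels~\cite{LM}, we spread the energy over many scales.

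Put $N=\lfloor\log_4(\SNR/L^3)\rfloor$ and $s_i=4^iL^3$. Let $J$ be uniform on $\{0,\ldots,N-1\}$ and, given $J$, let $S$ be uniform on $[s_J,2s_J]$. Then $L^3\le S\le\SNR$, so~\eqref{eq:phase} with $m=1$ again gives~\eqref{eq:phaselimit}. Since $L\le S\le S^2/L^3$, the bounds~\eqref{eq:mse} and~\eqref{eq:mean} give
\[
\expect{(\hat S-S)^2\,\big|\,S}\le\kappa S^2/L^3,
\]
where $\kappa$ depends only on $\gamma$. Applying~\eqref{eq:tool} for each value of $J$ yields
\[
I(S;V|J)\ge\tfrac32\ln L-\tfrac12\ln(8\pi e\kappa).
\]
By Chebyshev's inequality, $|\hat S-S|\le S/4$ with probability at least $1-16\kappa/L^3$. On this event $\hat S$ lies in $[3s_J/4,5s_J/2]$. These intervals are disjoint for different $J$, so Fano's inequality gives
\[
I(J;V)\ge(1-16\kappa/L^3)\ln N-\ln2=\ln\ln\SNR-O(1).
\]
As $J$ is a function of $S$, we have $I_{||}=I(J;V)+I(S;V|J)$. Therefore
\begin{equation}
I_{||}\ge\frac{3\alpha}2\ln\SNR+\ln\ln\SNR-O(1),
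\end{equation}
and $\C(\SNR)\ge2\alpha\ln\SNR+\ln\ln\SNR-O(1)$, where the $O(1)$ terms depend only on $\alpha$ and $\gamma$.

\begin{thebibliography}{11}

\bibitem{Foschini}
G.~J. Foschini and G.~Vannucci, ``Characterizing filtered light waves corrupted by phase noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~6, pp. 1437--1448, 1988.

\bibitem{GK13}
H.~Ghozlan and G.~Kramer, ``On Wiener phase noise channels at high signal-to-noise ratio,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2013, pp. 2279--2283.

\bibitem{GK17}
H.~Ghozlan and G.~Kramer, ``Models and information rates for Wiener phase noise channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~4, pp. 2376--2393, 2017.

\bibitem{GK14}
H.~Ghozlan and G.~Kramer, ``Phase modulation for discrete-time Wiener phase noise channels with oversampling at high SNR,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2014, pp. 1554--1557.

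\bibitem{BR17}
L.~Barletta and S.~Rini, ``Capacity outer bound and degrees of freedom of Wiener phase noise channels with oversampling,'' arXiv:1705.08148, 2017.

\bibitem{BR20}
L.~Barletta and S.~Rini, ``On the capacity of the oversampled Wiener phase noise channel,'' arXiv:2001.07485, 2020.

\bibitem{BK}
L.~Barletta and G.~Kramer, ``Lower bound on the capacity of continuous-time Wiener phase noise channels,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2015. Comparisons refer to the extended version, arXiv:1503.03223.

\bibitem{Goebel}
B.~Goebel, R.-J. Essiambre, G.~Kramer, P.~J. Winzer, and N.~Hanik, ``Calculation of mutual information for partially coherent Gaussian channels with applications to fiber optics,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~9, pp. 5720--5736, 2011.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

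\bibitem{Medard}
M.~M\'edard, ``The effect upon channel capacity in wireless communications of perfect and imperfect knowledge of the channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~3, pp. 933--946, 2000.

\bibitem{LM}
A.~Lapidoth and S.~M. Moser, ``Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~10, pp. 2426--2467, 2003.

\end{thebibliography}

\end{document}
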